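\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Scheduling with Testing: A Short Proof of Upper Bounds for the Total Weighted Completion Time in the Adversarial Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider adversarial scheduling with optional tests to minimize the total weighted completion time, where all jobs are available at time zero and a job may wait between its test and its execution. Buld and Schulz proved that the \textsc{Weighted PCP} algorithm is $2.3166$-competitive on a single machine and $2.7763$-competitive on identical parallel machines. For its randomized variant, they obtained $2.1523$ and $2.5110$ against an oblivious adversary.

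We give a short, self-contained proof of all four guarantees, for the same algorithms and with the same dependence on the number $m$ of machines. Each job is assigned a charge that does not depend on the other jobs. All four guarantees follow from a bound on the expected charge of a single job, which needs to be checked for only two outcomes of its test. As a by-product, a truncated linear testing probability improves the randomized guarantee to $\frac52-\frac{9}{8m}$ for $m\geq5$.
\end{abstract}

{\small\noindent\textbf{Keywords:} Scheduling with Testing $\cdot$ Explorable Uncertainty $\cdot$ Competitive Analysis $\cdot$ Total Weighted Completion Time $\cdot$ List Scheduling}

\section{Introduction}
In \emph{scheduling with testing}, machine time can be spent on finding out how long a job will take. A program may be passed through an optimizer before it is run, or a fault may be diagnosed before it is repaired~\cite{durr}. Such a test can shorten the job, but other jobs have to wait for it whether it does or not. Buld and Schulz~\cite{bs} showed that a simple priority rule handles this trade-off within a small constant factor, even if weights and testing times are arbitrary. This paper gives a simpler proof of their result.

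\subsection{Problem Description}
There are $m\geq1$ identical machines and $n$ jobs, all available at time zero. For job $j$, an algorithm knows a weight $w_j>0$, an upper bound $u_j>0$, and a testing time $t_j>0$. It may execute the job untested in time $u_j$. Alternatively, it may test the job in time $t_j$, learn a value $p_j\in[0,u_j]$, and execute the job in time $p_j$ at any later point and on any machine. Tests and executions are called \emph{tasks}. A machine handles one task at a time, and tasks are not interrupted. This is known as the \emph{test-preemptive} setting. The cost of a schedule is $\sum_jw_jC_j$, where $C_j$ is the time at which the execution of $j$ ends.

Let $ALG_m$ be the cost of an algorithm on $m$ machines, and let $OPT_m$ be the least cost achievable when all $p_j$ are known in advance. The optimum must also test a job in order to shorten it, so it spends at least $p_j^*:=\min\{t_j+p_j,u_j\}$ on job $j$. An algorithm is \emph{$\rho$-competitive} if $E[ALG_m]\leq\rho\cdot OPT_m$ for every instance. The adversary is oblivious, i.e., the instance is fixed before any random choice is made. We write $r_j:=u_j/t_j$ and $\varphi:=(1+\sqrt5)/2$.

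\subsection{Related Work}
The model is due to D\"urr, Erlebach, Megow, and Mei{\ss}ner~\cite{durr}, and job-dependent testing times were introduced by Albers and Eckl~\cite{ae}. For unit weights, Liu, Liu, Wong, and Zhang~\cite{liu} designed the \textsc{PCP} algorithm and its randomized variant and proved the ratios $2.3166$ and $2.1523$. They bound the mutual delay of every pair of jobs, a technique also used in non-clairvoyant scheduling~\cite{mpt}. Gong, Chen, and Hayashi~\cite{gong} developed a list-scheduling framework for parallel machines. With it, Krekelberg et al.~\cite{krekelberg} obtained ratios of about $2.7763-0.4598/m$ and $2.5110-0.3587/m$, again for unit weights. Buld and Schulz~\cite{bs} treat arbitrary weights and have a better dependence on $m$. Their main result consists of the guarantees in Table~\ref{tab:results}.

\begin{table}[htb]
\centering\small
\caption{The guarantees of~\cite{bs} for $\sum_jw_jC_j$, rounded upwards.}
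\label{tab:results}
\vspace{1ex}
\begin{tabular}{c|c|c|c|c}
Type of Algorithm & Machines & Upper Bound & In~\cite{bs} & In This Paper\\
\hline
Deterministic & $m=1$ & $2.3166$ & Theorem 3.2 & Theorem~\ref{thm:det}\\
 & $m=2$ & $2.3166$ & Theorem 4.2 & Theorem~\ref{thm:parallel}\\
 & $m\geq3$ & $2.7763-1.1582/m$ & Theorem 4.2 & Theorem~\ref{thm:parallel}\\
\hline
Randomized & $m=1$ & $2.1523$ & Theorem 3.4 & Theorem~\ref{thm:rand}\\
 & $m=2,3$ & $2.1523$ & Theorem 4.3 & Theorem~\ref{thm:parallel}\\
 & $m\geq4$ & $2.5110-1.0761/m$ & Theorem 4.3 & Theorem~\ref{thm:parallel}
\end{tabular}
\end{table}

Later work has determined exact ratios in neighboring unweighted models. Rozho\v{n}~\cite{rozhon} finds the optimal asymptotic ratios for unit testing times and a common upper bound, and Buld~\cite{buld} analyzes index rules when every job must be tested. These results do not cover the setting of Table~\ref{tab:results}.

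We keep the algorithms of~\cite{bs,liu} and their accounting by pairs of jobs. The inequalities in Lemmas~\ref{lem:pair} and~\ref{lem:list} also appear in~\cite{bs}. We prove them by different arguments and shorten the way from them to the theorems:
\begin{itemize}
\item The mutual delay of two jobs is bounded in~\cite{bs} by going through fourteen orders of tasks. For unit weights, \cite[Lemmas 5 and 6]{krekelberg} groups the orders into five cases, some with subcases. We look at a single moment of the schedule and only ask whether one particular test is still pending.
\item The analysis of list scheduling in~\cite{bs}, following~\cite{gong}, distinguishes cases according to whether tasks violate the single-machine order. We replace these cases by one invariant.
\item In~\cite{bs}, the deterministic and the randomized algorithm are compared with the optimum separately, and the latter requires maximizing three rational functions. We use one convexity argument for both algorithms, followed by one application of the AM--GM inequality. Parallel machines need no further estimate on testing decisions.
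\end{itemize}
The same argument improves the last row of Table~\ref{tab:results} for $m\geq5$ when the testing probability is changed (Theorem~\ref{thm:linear}). We do not revisit the side results of~\cite{bs} on lower bounds, the weighted makespan, or other priority rules.

\subsection{Paper Outline}
Section~\ref{sec:pairs} describes the algorithm and reduces its analysis to an inequality for a single job. Section~\ref{sec:testing} verifies this inequality for deterministic and randomized testing. Section~\ref{sec:parallel} deduces the results for parallel machines. The classical lower bound on the optimum is proved in Appendix~\ref{app:lower}, so no proof relies on an outside result.

\section{From Pairs of Jobs to Single Jobs}
\label{sec:pairs}
We recall the algorithm in Subsection~\ref{subsec:algorithm}. In Subsection~\ref{subsec:charge}, we analyze its ordering decisions without any assumption on which jobs are tested.

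\subsection{Preliminaries: The Algorithm and the Optimum}
\label{subsec:algorithm}
Let $t_j^A$ be the time that the algorithm spends on testing job $j$, and let $p_j^A$ be the total time it spends on $j$. Thus $(t_j^A,p_j^A)=(t_j,t_j+p_j)$ if $j$ is tested, and $(t_j^A,p_j^A)=(0,u_j)$ otherwise. The execution of a tested job becomes \emph{available} when its test ends, and all other tasks are available from the start. In particular, $p_j^A$ is known once the execution of $j$ is available.

\begin{algorithm}[htb]
\caption{\textsc{Weighted} $(g,\beta)$-\textsc{PCP}~\cite{bs,liu}}
\label{alg:pcp}
\KwIn{Jobs, a function $g\colon(0,\infty)\to[0,1]$, and a factor $\beta>0$.}
\KwOut{A schedule on one machine.}
\BlankLine
Choose each job $j$ for testing with probability $g(r_j)$\;
The test of $j$ has priority value $\beta t_j/w_j$, and its execution has priority value $p_j^A/w_j$\;
\While{some job is unfinished}{
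Select an available task of smallest priority value, with arbitrary ties, and run it\;}
\end{algorithm}

For a number $\alpha\geq1$, \textsc{Weighted} $(\alpha,\beta)$-\textsc{PCP} denotes the deterministic version that tests exactly the jobs with $r_j\geq\alpha$.

We measure the optimum by the two quantities
\[
S:=\sum_jw_jp_j^*\qquad\text{and}\qquad P:=\sum_{j<k}\min\{w_jp_k^*,\,w_kp_j^*\}.
\]
The bound of Eastman, Even, and Isaacs~\cite{eei}, together with $C_j\geq p_j^*$, gives
\begin{equation}
\label{eq:lower}
OPT_m\geq\frac1mP+\frac{m+1}{2m}S\qquad\text{and}\qquad OPT_m\geq S;
\end{equation}
see Appendix~\ref{app:lower}. For $m=1$, the first bound is the cost $P+S$ of Smith's rule~\cite{smith}.

\subsection{The Charge of a Job}
\label{subsec:charge}
For $k\neq j$, let $c(k,j)$ be the total length of the tasks of $k$ that Algorithm~\ref{alg:pcp} selects before the execution of $j$. Then
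\[
ALG_1=\sum_jw_jp_j^A+W,\qquad\text{where}\qquad W:=\sum_jw_j\sum_{k\neq j}c(k,j)
\]
is the total weighted waiting time. We define the \emph{charge} of job $k$ as
\begin{equation}
\label{eq:charge}
b_k:=\max\Big\{\beta t_k^A,\ p_k^A+t_k^A,\ \Big(1+\frac1\beta\Big)p_k^A\Big\}.
\end{equation}
The next lemma says that two jobs never delay each other by more than they would if $k$ had length $b_k$ and were run first.

\begin{lemma}
\label{lem:pair}
For every $\beta>0$, every set of tested jobs, and all $j\neq k$,
\[
w_j\,c(k,j)+w_k\,c(j,k)\leq w_j\,b_k.
\]
\end{lemma}
\begin{proof}
Let $i$ be the job in $\{j,k\}$ whose execution is selected first, and let $\ell$ be the other one. The left-hand side divided by $w_jw_k$ equals
\[
\frac{p_i^A}{w_i}+\frac{c(\ell,i)}{w_\ell}.
\]
The first term is the priority value of the execution of $i$. The second term is either zero or $1/\beta$ times the priority value of a test selected before that execution.

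Put $x:=t_k^A/w_k$ and $y:=p_k^A/w_k$, and consider the moment at which the execution of $i$ is selected. If the test of $k$ is still pending, then $\ell=k$, the first term is at most $\beta x$, and the second term is zero. Otherwise, the execution of $k$ is available, so the first term is at most $y$. Moreover, every task selected so far competed with a task of $k$ or was itself one, and hence has priority value at most $\max\{\beta x,y\}$. So the second term is at most $\max\{x,y/\beta\}$. Either way, the sum is at most $\max\{\beta x,\,y+x,\,y+y/\beta\}=b_k/w_k$.
\end{proof}

\begin{lemma}
\label{lem:single}
If $E[b_k]\leq\rho\,p_k^*$ for every job $k$, then $E[W]\leq\rho P$ and $E[ALG_1]\leq\rho\cdot OPT_1$.
\end{lemma}
\begin{proof}
Name the jobs of each pair so that $w_jp_k^*\leq w_kp_j^*$, which depends only on the instance. Taking expectations in Lemma~\ref{lem:pair} and summing over all pairs gives $E[W]\leq\rho P$. Since $p_j^A\leq b_j$, we obtain $E[ALG_1]\leq\rho S+\rho P\leq\rho\cdot OPT_1$ from~\eqref{eq:lower}.
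\end{proof}

\section{Testing a Single Job}
\label{sec:testing}
It remains to bound the expected charge of one job, so we drop the job index. Let $\theta:=g(r)$ be its testing probability, and put $\lambda:=1+1/\beta$. None of the rules below tests a job with $r<1$. Such a job has $p^A=u=p^*$ and $b=\lambda p^*$. For all other jobs, only the outcomes $p=0$ and $p=u$ matter. These are also the critical outcomes for the makespan~\cite{ae,durr}, and similar endpoint arguments are used to reduce instances in~\cite{buld,durr}.

\begin{lemma}
\label{lem:endpoints}
If $r\geq1$, then $E[b]\leq\max\{R_0,R_u\}\cdot p^*$, where
\begin{align*}
R_0&:=(1-\theta)\,\lambda r+\theta\max\{\beta,\ 2,\ \lambda\},\\
R_u&:=(1-\theta)\,\lambda+\theta\max\Big\{\frac\beta r,\ 1+\frac2r,\ \lambda\Big(1+\frac1r\Big)\Big\}.
\end{align*}
\end{lemma}
\begin{proof}
Scale time so that $t=1$ and $u=r$. As functions of $p\in[0,r]$, the expected charge
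\[
E[b]=(1-\theta)\,\lambda r+\theta\max\{\beta,\ 2+p,\ \lambda(1+p)\}
\]
is convex and $p^*=\min\{1+p,r\}$ is concave. Hence the claimed inequality holds on $[0,r]$ if it holds at both ends. The ratio $E[b]/p^*$ equals $R_0$ at $p=0$ and $R_u$ at $p=r$.
\end{proof}

\subsection{The Deterministic Algorithm}
Let $\hat\beta:=\big(\varphi+\sqrt{\varphi(\varphi+4)}\big)/2=2.31651\ldots$ be the positive solution of $\beta=\varphi(1+1/\beta)$.

\begin{theorem}[{\cite[Theorem 3.2]{bs}}]
\label{thm:det}
For all $\alpha\geq1$ and $\beta>0$, \textsc{Weighted} $(\alpha,\beta)$-\textsc{PCP} is $Q(\alpha,\beta)$-competitive on a single machine, where
\[
Q(\alpha,\beta):=\max\Big\{\alpha\Big(1+\frac1\beta\Big),\ \beta,\ 2,\ 1+\frac2\alpha,\ \Big(1+\frac1\alpha\Big)\Big(1+\frac1\beta\Big)\Big\}.
\]
The minimum of $Q$ is $Q(\varphi,\hat\beta)=\hat\beta\leq2.3166$.
\end{theorem}
\begin{proof}
If $r<\alpha$, then $\theta=0$ and $b/p^*\leq\lambda\max\{1,r\}\leq\lambda\alpha$. If $r\geq\alpha$, then $\theta=1$, and every entry of the two maxima in Lemma~\ref{lem:endpoints} is at most $Q(\alpha,\beta)$. Thus $b\leq Q(\alpha,\beta)\,p^*$ for every job, and Lemma~\ref{lem:single} applies.

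Since $\max\{\alpha,1+1/\alpha\}\geq\varphi$, we have $Q(\alpha,\beta)\geq\max\{\beta,\varphi(1+1/\beta)\}\geq\hat\beta$. Equality holds at $(\varphi,\hat\beta)$, because $1+1/\varphi=\varphi$ and $2<1+2/\varphi=\sqrt5<\hat\beta$.
\end{proof}

\subsection{The Randomized Algorithm}
The randomized algorithm of~\cite{bs,liu} uses $\beta=2$ and the testing probability
\[
f(r):=\frac{r^2-r}{r^2-\frac43r+1}\qquad\text{for }1\leq r\leq3,
\]
with $f(r):=0$ for $r<1$ and $f(r):=1$ for $r>3$. For $\beta=2$ and $r\geq1$, we have $1+2/r\leq\frac32(1+1/r)$, so the quantities in Lemma~\ref{lem:endpoints} become
\begin{equation}
\label{eq:two}
R_0=\frac32\,r(1-\theta)+2\theta\qquad\text{and}\qquad R_u=\frac32\Big(1+\frac\theta r\Big).
\end{equation}

\begin{theorem}[{\cite[Theorem 3.4]{bs}}]
\label{thm:rand}
\textsc{Weighted} $(f,2)$-\textsc{PCP} is $\hat\rho$-competitive on a single machine, where $\hat\rho:=3(7+3\sqrt6)/20\leq2.1523$.
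\end{theorem}
\begin{proof}
By Lemma~\ref{lem:single}, it suffices to show $E[b]\leq\hat\rho\,p^*$. For $r<1$ we have $b=\frac32p^*$, and for $r>3$ we have $R_u\leq R_0=2$. For $1\leq r\leq3$, the value $\theta=f(r)$ is the solution of the linear equation $R_0=R_u$. With $s:=r-1$, the AM--GM inequality $s^2+\frac23\geq2s\sqrt{2/3}$ gives
\[
\frac\theta r=\frac{s}{s^2+\frac23s+\frac23}\leq\frac{1}{\frac23+2\sqrt{2/3}}=\frac{3\sqrt6-3}{10}.
\]
Hence $R_0=R_u\leq\hat\rho$.
\end{proof}

\section{Parallel Machines}
\label{sec:parallel}
On $m$ machines, \textsc{Weighted PCP} is combined with \emph{list scheduling}~\cite{bs,gong}: whenever a machine is idle, it starts the available, unstarted task that comes first in the order of Algorithm~\ref{alg:pcp}. The testing decisions and the quantities $c(k,j)$ and $W$ are those of this single-machine run.

The order can be followed online. Suppose, for instance, that ties are broken by job index. An execution whose priority value is below that of its own test directly follows this test, and it still does if its value is raised to $\max\{\beta t_j^A,p_j^A\}/w_j$. Available tasks can therefore be compared by these raised values and then by job index. The analysis below holds for any tie-breaking in Algorithm~\ref{alg:pcp}. It starts with an invariant that makes Graham's counting argument~\cite{graham} directly applicable.

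\begin{lemma}
\label{lem:list}
In the list schedule, every job $j$ satisfies $C_j\leq p_j^A+\frac1m\sum_{k\neq j}c(k,j)$.
\end{lemma}
\begin{proof}
Call the first uncompleted task of an unfinished job \emph{current}. We claim that the tasks in process are always the first $m$ current tasks in the single-machine order, or all of them if there are fewer. This holds at the start. When tasks complete, each of them disappears from the set of current tasks or is replaced by a later one. So the tasks still in process stay among the first $m$, and list scheduling fills the idle machines with the rest of the first $m$. The claim follows by induction over completion events, including those of tasks of length zero.

Hence, whenever $j$ is unfinished and not in process, all $m$ machines work on tasks of other jobs that precede the execution of $j$ in the order. These tasks have total length $\sum_{k\neq j}c(k,j)$.
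\end{proof}

\begin{lemma}
\label{lem:parallel}
If $E[b_j]\leq\rho\,p_j^*$ and $E[p_j^A]\leq\gamma\,p_j^*$ for every job $j$, then
\[
E[ALG_m]\leq\max\Big\{\rho,\ \gamma+\frac{m-1}{2m}\,\rho\Big\}\cdot OPT_m.
\]
The first assumption implies the second with $\gamma=\rho/(1+1/\beta)$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:list}, Lemma~\ref{lem:single}, and~\eqref{eq:lower} give, in this order,
\[
E[ALG_m]\leq\gamma S+\frac1mE[W]\leq\gamma S+\frac\rho mP\leq\rho\cdot OPT_m+\Big(\gamma-\frac{m+1}{2m}\,\rho\Big)S.
\]
The bound follows from $0\leq S\leq OPT_m$. The last statement holds because $(1+1/\beta)\,p_j^A\leq b_j$ by~\eqref{eq:charge}.
\end{proof}

\begin{theorem}[{\cite[Theorems 4.2 and 4.3]{bs}}]
\label{thm:parallel}
With list scheduling on $m$ identical machines, the following holds.
\begin{enumerate}
\item[(a)] \textsc{Weighted} $(\varphi,\hat\beta)$-\textsc{PCP} is $\hat\beta$-competitive for $m\leq2$. For $m\geq3$, its ratio is at most
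\[
\varphi+\frac{m-1}{2m}\,\hat\beta\leq2.7763-\frac{1.1582}{m}.
\]
\item[(b)] \textsc{Weighted} $(f,2)$-\textsc{PCP} is $\hat\rho$-competitive for $m\leq3$. For $m\geq4$, its ratio is at most
\[
\Big(\frac23+\frac{m-1}{2m}\Big)\hat\rho=\Big(7-\frac3m\Big)\frac{7+3\sqrt6}{40}\leq2.5110-\frac{1.0761}{m}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
The proofs of Theorems~\ref{thm:det} and~\ref{thm:rand} establish $E[b_j]\leq\rho\,p_j^*$ with $\rho=\hat\beta$ and $\rho=\hat\rho$, respectively. So Lemma~\ref{lem:parallel} applies with $\gamma=\hat\beta/(1+1/\hat\beta)=\varphi$ in (a) and with $\gamma=\frac23\hat\rho$ in (b). Its maximum equals $\rho$ exactly for $m\leq2$ in (a) and for $m\leq3$ in (b).
\end{proof}

This completes the proof of all guarantees in Table~\ref{tab:results}. Lemma~\ref{lem:parallel} also shows that, on many machines, it can pay to accept a larger $\rho$ in exchange for a smaller $\gamma$. This leads to a slightly better bound with a simpler testing probability.

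\begin{theorem}
\label{thm:linear}
Let $g(r):=\min\{1,3r/8\}$ for $r\geq1$ and $g(r):=0$ for $r<1$. With list scheduling on $m$ identical machines, \textsc{Weighted} $(g,2)$-\textsc{PCP} is $\max\{\frac94,\frac52-\frac9{8m}\}$-competitive. For $m\geq5$, this equals $\frac52-\frac9{8m}$ and is smaller than the bound in Theorem~\ref{thm:parallel}(b).
\end{theorem}
\begin{proof}
We verify the assumptions of Lemma~\ref{lem:parallel} with $\rho=\frac94$ and $\gamma=\frac{11}8$. A job with $r<1$ has $p^A=p^*$ and $b=\frac32p^*$. For $r\geq1$, we have $\theta/r\leq\frac38$ and $r(1-\theta)=\frac83\theta(1-\theta)$. Hence~\eqref{eq:two} gives
\[
R_0=6\theta-4\theta^2\leq\frac94\qquad\text{and}\qquad R_u\leq\frac{33}{16}<\frac94.
\]
Since $E[p^A]$ is affine in $p$, the second assumption also needs to be checked only at the endpoints, as in Lemma~\ref{lem:endpoints}. The ratio $E[p^A]/p^*$ equals $r(1-\theta)+\theta=\theta(11-8\theta)/3\leq\frac{121}{96}<\frac{11}8$ at $p=0$, and $1+\theta/r\leq\frac{11}8$ at $p=u$.
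\end{proof}

\section{Conclusion}
The four guarantees of Buld and Schulz follow from the inequality $E[b_j]\leq\rho\,p_j^*$ for a single job. The step from this inequality to a competitive ratio is the same for every set of weights and every testing rule that decides in advance. It uses only the marginal testing probabilities, so the decisions for different jobs need not be independent.

The analysis still treats every pair of jobs as a worst case. For obligatory tests, it is known that amortizing over several pairs gives better bounds~\cite{buld,dogeas}. It would be interesting to know whether such an argument can lower the bound $2.3166$ for optional tests with a proof of comparable length.

\appendix

\section{The Lower Bound on the Optimum}
\label{app:lower}
For completeness, we prove~\eqref{eq:lower} by the standard argument with mean busy times and set inequalities, cf.~\cite{goemans,hssw}. It applies directly to schedules in which a test and its execution are separated.

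Fix any feasible schedule. For each job $j$, choose a set $I_j\subseteq[0,C_j]$ of measure $p_j^*$ during which $j$ is in process. In particular, $C_j\geq p_j^*$, which gives $OPT_m\geq S$. Now let $J$ be any set of jobs. Almost every point in time lies in at most $m$ of the sets $I_j$, so
\[
\frac1{2m}\Big(\sum_{j\in J}p_j^*\Big)^2\leq\sum_{j\in J}\int_{I_j}\tau\,d\tau\leq\sum_{j\in J}\Big(p_j^*C_j-\frac12(p_j^*)^2\Big).
\]
Indeed, the middle expression is smallest if the work is done at rate $m$ from time zero, and it is largest if $I_j=[C_j-p_j^*,C_j]$ for all $j$. Rearranging yields
\[
\sum_{j\in J}p_j^*C_j\geq\frac1m\sum_{\substack{j,k\in J\\ j<k}}p_j^*p_k^*+\frac{m+1}{2m}\sum_{j\in J}(p_j^*)^2.
\]
Take $J=\{j: w_j/p_j^*>z\}$ and integrate over $z>0$. A job $j$ belongs to $J$ on an interval of length $w_j/p_j^*$, and a pair $j,k$ does so on an interval of length $\min\{w_j/p_j^*,w_k/p_k^*\}$. The result is
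\[
\sum_jw_jC_j\geq\frac1mP+\frac{m+1}{2m}S,
\]
which is the first inequality in~\eqref{eq:lower}.

\end{document}
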